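# Transformers Learn Spectral Methods by Stochastic Gradient Descent: Any Distribution, No Eigengap, Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers can represent the power method, so an empirical risk minimizer can perform principal component analysis (PCA). We prove that gradient-based pre-training finds a network that does so. We consider a deep attention network with untied layers and a generic random initialization, trained end to end by stochastic gradient descent with weight decay. After $\mathrm{poly}(d,1/\epsilon)$ steps, its output has expected Rayleigh quotient within $\epsilon$ of the top eigenvalue. This holds for every distribution of normalized $d$-dimensional datasets and needs no eigengap. Without labels, the network learns PCA. With labels, it learns any unknown spectral method that takes the top eigenvector of a linear transformation of the covariance matrix. Consequently, unlabeled pre-training learns to cluster two Gaussians down to the information-theoretic threshold. The proof shows that auxiliary identity tokens make every layer a contraction in Hilbert's projective metric. A conservation law along the depth then shows that every approximate stationary point met in training solves the task.

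## 1 Introduction

A Transformer [3] can read a whole dataset in one forward pass and act on it as a statistical procedure would. Explicit weight constructions show that many classical procedures are within its reach [4]. He, Cao, Chen, Wu, Fan and Liu [1] carried this program to unsupervised learning. They built a ReLU Transformer that follows the power method, and deduced that an empirical risk minimizer (ERM) performs PCA and clusters a mixture of two Gaussians.

That result does not say that training finds such a network, and this is the first limitation listed in [1]. Eigenvectors pose a particular difficulty here. For any continuous vector-valued map $\Psi$, the odd function $u\mapsto\langle \Psi(uu^\top),u\rangle$ vanishes somewhere on the sphere. So the top eigenvector is not the fixed point of any contraction that depends continuously on the data. The power method finds it by exponential amplification, and a network deep enough to separate close eigenvalues can amplify perturbations just as much. The existing training analysis [2] uses rotational symmetry to reduce the weights to two scalars. No such reduction is available for the general distributions of [1].

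**Contributions.**

1. We prove that end-to-end stochastic gradient descent (SGD) learns to compute a top eigenvector with depth, number of heads and number of instances polynomial in $d$ and $1/\epsilon$ (Theorem 2.1). No eigengap or symmetry is assumed. To our knowledge, this is the first distribution-free training guarantee for a deep Transformer on a spectral task.
2. We show that the spectral method itself can be learned from labels, and that ordinary PCA needs no labels. The guarantee extends to $k$ components with errors that add (Corollary 2.1.1).
3. We show that the trained network reproduces exact spectral clustering on two-class Gaussian mixtures with no separation assumption (Theorem 3.1). It therefore reaches the optimal threshold when the dimension is proportional to the sample size.

### 1.1 Related Works

**Unsupervised Learning by Transformers.** The guarantees of [1, 6] come from weight constructions. The closest result to ours is by Wu, Zhang and Cao [2], who prove that population gradient descent drives a looped linear Transformer with layer normalization to the power method. They assume tied weights, rotation-invariant data, and a value matrix initialized with an identity block in the right place. They identify the limiting weights, which we do not. We remove all three assumptions, use finitely many instances, and can dispense with labels. Maulen-Soto and Boyer [5] study how a single attention layer recovers a principal component.

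**Other Theoretical Works on Training.** Gatmiry et al. [7] analyze looped linear Transformers for Gaussian regression. Yau et al. [8] learn one multi-head linear attention layer by collecting its heads into one tensor, as we also do. For deep residual networks and Transformers, [9, 10, 11] study gradient flow through local conditions of Polyak–Łojasiewicz or kernel-conditioning type. Boosting arguments [12] train one block at a time.

**Sources of the Techniques.** The contraction of positive maps in Hilbert's metric is due to Birkhoff [13]. Bougerol [14] used a related contraction for Kalman filters, and our restarts resemble teleportation in PageRank. Constancy of the Hamiltonian belongs to Pontryagin's principle [15] and appears for residual networks in [16, 17]. Using the terminal loss as a Lyapunov function goes back to [18], and to [19] for neural ODEs. Our supervised loss is close to the entropy potential of [20]. We also use the standard analyses of wide layers [21] and nonconvex SGD [22]. The new step is a formulation of eigenvector computation in which all bounded choices of weights give a contraction and the power step satisfies a gap-free descent inequality.

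**Notations.** We write $\|\cdot\|_2$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Throughout, $d\ge2$ and $\epsilon\in(0,1)$. A quantity is *polynomial* if it is at most $(d/\epsilon)^{c_0}$ for an absolute constant $c_0$.

**Organizations.** Section 2 treats PCA, Section 3 treats clustering, and Section 4 discusses limitations. All proofs are in the supplementary material.

## 2 Learning PCA

Section 2.1 defines the model and Section 2.2 relates it to the power method. Section 2.3 describes pre-training and Section 2.4 states the results.

### 2.1 The Transformers

An instance is a matrix $X\in\mathbb R^{d\times N}$ with $\|X\|_2\le1$. We write $A=XX^\top$ and present each sample with both signs, as $\bar X=[X,-X]$. The network updates a matrix $P$ of auxiliary tokens in $\mathbb R^d$.

**Definition 1 (Attention Layer).** With weights $V_m,Q_m,K_m\in\mathbb R^{d\times d}$, residual scale $\tau$ and ReLU activation $\sigma$, let
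$$
\mathrm{Attn}(P)=P+\frac{\tau}{\sqrt{Md}}\sum_{m=1}^M (V_m\bar X)\,\sigma\big((Q_m\bar X)^\top(K_mP)\big).
$$

**Definition 2 (Transformer).** Let $\mathrm{Norm}(P)=P/\|P\|_F$ and $\alpha>0$. Set $P_0=I_d/\sqrt d$ and
$$
P_\ell=\mathrm{Norm}\big(\big[\mathrm{Attn}_\ell(P_{\ell-1}),\ \sqrt{\alpha\tau}\,I_d\big]\big),\qquad \ell=1,\dots,L,
$$
where every layer has its own weights. To obtain the output $\hat v$, draw a column of $P_L$ with probability equal to its squared norm and normalize it.

**Remark 1.** The heads are the ReLU heads of [1], whose auxiliary matrix also contains an identity block. Here a small copy of that block is appended at every layer. The auxiliary tokens attend only to the data and are normalized jointly. The data tokens are not updated, and there are no fully connected layers. The trained weights in [2] have the same attention pattern.

### 2.2 The Power Method with Restarts

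Since $\sigma(x)-\sigma(-x)=x$, attention over $\bar X$ is linear in $P$:
$$
\mathrm{Attn}(P)=(I+\tau Z[A])P,\qquad Z[A]=\frac1{\sqrt M}\sum_m V_mAW_m,\qquad W_m=\frac{Q_m^\top K_m}{\sqrt d}.
$$
We identify the linear map $Z[\cdot]$ with the matrix $Z=M^{-1/2}\sum_m \mathrm{vec}(V_m)\mathrm{vec}(W_m)^\top$, which lists its $d^4$ coefficients. Then $\|Z[A]\|_2\le\|Z\|_F\|A\|_F\le\sqrt d\,\|Z\|_F$.

Let $\rho_\ell=P_\ell P_\ell^\top$ and $B_\ell=Z_\ell[A]$. The matrix $\rho_\ell$ has trace one, and
$$
\rho_\ell=F(\rho_{\ell-1},B_\ell),\qquad F(\rho,B)=\frac{\tilde\rho}{\operatorname{tr}\tilde\rho},\qquad \tilde\rho=(I+\tau B)\rho(I+\tau B)^\top+\alpha\tau I. \tag{1}
$$
Given $X$ and the weights, the output satisfies $\mathbb E[\hat v\hat v^\top]=\rho_L$. To first order in $\tau$, a layer moves $\rho$ along the traceless field
$$
f(\rho,B)=B\rho+\rho B^\top+\alpha I-\big(2\operatorname{tr}(B\rho)+\alpha d\big)\rho. \tag{2}
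$$
If $B_\ell=A$ for all $\ell$, the network runs the power method on $I+\tau A$ and starts new runs at every layer. During training, the $B_\ell$ need not be symmetric or commute with one another.

### 2.3 Pre-training via Stochastic Gradient Descent

A *spectral method* is a linear map $\mathcal T$ from symmetric matrices to symmetric matrices, scaled so that $\|\mathcal T(A)\|_2\le\|A\|_2$. It returns a top eigenvector of $\mathcal T(A)$. PCA is the case $\mathcal T(A)=A$. Other examples delete the diagonal, whiten by a fixed noise covariance, or keep only the cross-covariance of two groups of variables.

**Assumption 1 (Problems for Pre-training).** The instances are i.i.d. with $\|X\|_2\le 1$, and one of the following holds.

* *Supervised case.* Each instance comes with a unit top eigenvector $v$ of $\mathcal T(A)$, where $\mathcal T$ is a fixed spectral method unknown to the learner. Signs and ties are resolved arbitrarily. The loss is
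$$\varphi(\rho)=-\log(v^\top\rho v).$$
* *Unsupervised case.* There are no labels, $\mathcal T(A)=A$, and the loss is
$$\varphi(\rho)=\frac{1-\operatorname{tr}(A\rho)}{2\alpha}-\frac14\log\det\rho .$$

The first loss is the negative logarithm of the mean squared cosine similarity. The second rewards explained variance and diversity of the tokens. Both are nonnegative.

**Algorithm 1 (Pre-training).**

1. In every layer, set $V_m=0$ and draw the entries of $Q_m,K_m$ independently from $N(0,1)$.
2. Let $\eta=n^{-1/2}$. Repeat $n$ times: draw one instance and update all weights by one gradient step of size $\eta/\tau$ on
$$\varphi(\rho_L)+\frac{\gamma\tau}{2}\sum_{\ell,m}\|V_m^\ell\|_F^2 .$$
3. Return the weights after $t$ steps, where $t$ is uniform on $\{0,\dots,n-1\}$.

### 2.4 Theoretical Results

**Theorem 2.1 (SGD Learns Spectral Methods).** There are hyperparameters depending only on $d$ and $\epsilon$, with $L,M,n,1/\tau,1/\alpha,1/\gamma$ all polynomial, such that under Assumption 1 the network returned by Algorithm 1 satisfies
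$$
\mathbb E\big[\lambda_1(\mathcal T(A))-\hat v^\top\mathcal T(A)\hat v\big]\le\epsilon .
$$
The expectation is over training, a new instance, and the draw of $\hat v$.

**Remark 2.** The number of samples $N$ in an instance does not enter the bounds and may be random. If the top eigengap of $\mathcal T(A)$ is always at least $\Delta$, then $\mathbb E\sin^2\angle(\hat v,v)\le\epsilon/\Delta$. By comparison, the ERM bound of [1] assumes a gap, and its bound on the number of heads is in general exponential in $d$.

The proof rests on two lemmas. For $\rho\succ0$ and symmetric $E$, let $|E|_\rho$ be the largest eigenvalue of $\rho^{-1/2}E\rho^{-1/2}$ minus the smallest. This is the infinitesimal form of Hilbert's projective metric.

**Lemma 2.1 (Every Layer Contracts).** Suppose $\alpha d\le1$, $b\ge1$, $\tau b\le1/4$ and $\|B_\ell\|_2\le b$ for all $\ell$. Put $\nu=\alpha/(6b)$. Then $\rho_\ell\succeq\nu I$ for all $\ell$. For traceless symmetric $E$ and any matrix $B'$, the derivatives of $F$ at $(\rho_{\ell-1},B_\ell)$ satisfy
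$$
|D_\rho F\,E|_{\rho_\ell}\le e^{-\alpha\tau/4}|E|_{\rho_{\ell-1}},\qquad |D_BF\,B'|_{\rho_\ell}\le4\tau\nu^{-1/2}\|B'\|_2 .
$$

**Lemma 2.2 (Gap-Free Descent).** Suppose $\alpha d\le 1$, and let $B=\mathcal T(A)$. For either loss, every $\rho\succ0$ of trace one, and every traceless symmetric $E$,
$$
|D\varphi(\rho)E|\le\frac{|E|_\rho}{\alpha},\qquad D\varphi(\rho)f(\rho,B)\le-2\big(\lambda_1(B)-\operatorname{tr}(B\rho)\big)+\alpha d .
$$

We now fix
$$
\alpha=\frac{\epsilon}{4d},\qquad \gamma=\frac{\epsilon}{2d^3},\qquad \kappa=\frac{1600\,d^{3/2}}{\alpha^3\gamma^2},\qquad b=\sqrt d\,\kappa. \tag{3}
$$
Let $\mathcal K$ be the set of $\mathbf Z=(Z_1,\dots,Z_L)$ with $\|Z_\ell\|_F\le\kappa$ for all $\ell$. Define the population objective and the error by
$$
J(\mathbf Z)=\mathbb E\varphi(\rho_L)+\frac{\gamma\tau}2\sum_\ell\|Z_\ell\|_F^2,\qquad
\mathcal E(\mathbf Z)=\mathbb E\big[\lambda_1(\mathcal T(A))-\operatorname{tr}(\mathcal T(A)\rho_L)\big].
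$$

**Proposition 1 (Stationary Points Solve the Task).** There are $\tau\le1/(4b)$, $L$ and $C_1$, depending only on $d$ and $\epsilon$, with $1/\tau,L,C_1$ polynomial, such that under Assumption 1
$$
\mathcal E(\mathbf Z)\le\frac\epsilon2+C_1\sum_{\ell=1}^L\|\nabla_{Z_\ell}J(\mathbf Z)\|_F\qquad\text{for all }\mathbf Z\in\mathcal K .
$$

**Remark 3.** Consider the best rate at which an extra layer, inserted at depth $\ell$, could lower the objective. At a stationary point this rate is nearly the same at all depths. At the input it is nearly zero, because the network forgets its early states by Lemma 2.1. At the output it is at least $2\mathcal E-\epsilon/2$ by Lemma 2.2. Hence $\mathcal E$ is small.

For $k$ components we use deflation, as [1] does, and train $k$ networks in turn on fresh instances with the unsupervised loss. Network $j$ receives $\Pi_jX$, where $\Pi_j=I-\sum_{i<j}\hat v_i\hat v_i^\top$. From its output $u_j$ we form $\hat v_j=\Pi_ju_j/\|\Pi_ju_j\|_2$, taking any unit vector in the range of $\Pi_j$ if $\Pi_ju_j=0$. The law of $\Pi_jX$ depends on what the earlier networks learned, so this step needs a distribution-free theorem.

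**Corollary 2.1.1.** For every $k<d$, with polynomial total size and training time, $\hat U=[\hat v_1,\dots,\hat v_k]$ has orthonormal columns and
$$
\mathbb E\Big[\sum_{j\le k}\lambda_j(A)-\operatorname{tr}(\hat U^\top A\hat U)\Big]\le\epsilon .
$$
If $\lambda_k(A)-\lambda_{k+1}(A)\ge\Delta$ almost surely and $U$ holds the top $k$ eigenvectors, then $\mathbb E\,\frac12\|\hat U\hat U^\top-UU^\top\|_F^2\le\epsilon/\Delta$.

## 3 Clustering a Mixture of Gaussians

We apply Theorem 2.1 to the second problem of [1]. Because the theorem is polynomial in $1/\epsilon$, the inverse-polynomial gap that Gaussian noise provides is enough.

### 3.1 Problem Setup

An instance consists of $N\ge3$ samples $x_i=\mu_{z_i}+g_i$, where the $z_i\in\{0,1\}$ are independent fair coins and the $g_i$ are independent $N(0,I_d)$ vectors. The loss $L_{GMM}(\hat z,z)$ is the fraction of wrong labels, minimized over swapping the two classes.

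**Assumption 2 (Problems for Pre-training).** The pair $(\mu_0,\mu_1)$ is drawn anew for each instance, from an arbitrary distribution with $\|\mu_1-\mu_0\|_2\le B_\mu$.

Let $Y$ have columns $x_i-\bar x$, where $\bar x$ is the sample mean. The network is pre-trained on $X=Y/\|Y\|_F$ with the unsupervised loss, and we set $\hat z_i=\mathbb 1\{\hat v^\top(x_i-\bar x)>0\}$. Exact spectral clustering, denoted $z^{sp}$, is the same rule with the top eigenvector of $YY^\top$ in place of $\hat v$.

### 3.2 Theoretical Results

**Theorem 3.1.** Under Assumption 2, with $L,M,n$ polynomial in $d,N,B_\mu$ and $1/\epsilon$, the partitions $\hat z$ and $z^{sp}$ of a new instance coincide with probability at least $1-\epsilon$.

**Corollary 3.1.1.** Let $d/N\to c\in(0,\infty)$, let $\|\mu_1-\mu_0\|_2^2=4\omega$ for a fixed $\omega>\sqrt c$, and take $\epsilon=1/N$. With $\Phi$ the standard normal distribution function,
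$$
\mathbb E\,L_{GMM}(\hat z,z)\longrightarrow\Phi\Big(-\sqrt{\frac{\omega^2-c}{\omega+c}}\Big)<\frac12 .
$$

**Remark 4.** If $\omega<\sqrt c$ and the direction of $\mu_1-\mu_0$ is uniform, no estimator beats random guessing [25]. So the trained network attains the optimal threshold without seeing a cluster label. The bound in [1] contains the term $(d\log^2N/N)^{1/3}$ and gives no information in this regime.

## 4 Discussions

Our results have four limitations. **(1)** The architecture differs from that of [1] as described in Remark 1. The proof uses the linearity of attention over $\bar X$ and the fact that the data tokens stay fixed. **(2)** The exponents are large and have not been optimized. For fixed $d$, our rate in $n$ is slower than the ERM rate stated in [1]. We report no simulations. **(3)** The query and key matrices move little, because there are many heads. The hidden states and the maps $Z_\ell$ are not assumed to stay near their initial values. **(4)** The guarantee concerns new instances from the pre-training distribution, and the $k$ networks of Corollary 2.1.1 are trained one after another.

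Natural next steps are to let the layers rewrite the data tokens, to treat nonlinear attention, and to find the least depth at which SGD succeeds.

## Supplementary Material

## A Additional Theoretical Background

**Hilbert's seminorm.** The value $|E|_\rho$ does not change if a multiple of $\rho$ is added to $E$, or if $E$ and $\rho$ are multiplied by the same positive number. Let $a_-\le a_+$ be the extreme eigenvalues of $\rho^{-1/2}E\rho^{-1/2}$, so that $a_-\rho\preceq E\preceq a_+\rho$. If $\operatorname{tr}E=0$, taking traces gives $a_-\le0\le a_+$. Thus, for traceless $E$,
$$
-|E|_\rho\,\rho\preceq E\preceq|E|_\rho\,\rho. \tag{4}
$$
If also $\nu I\preceq\rho\preceq I$, then
$$
\|E\|_2\le|E|_\rho\le\frac2\nu\|E\|_2. \tag{5}
$$

**Spiked matrices [24].** Let $G$ be a $d\times N$ standard Gaussian matrix with $d/N\to c\in(0,\infty)$. Let $u,s$ be unit vectors independent of $G$, and let $\omega>\sqrt c$. The gap between the two largest singular values of $\sqrt\omega\,us^\top+G/\sqrt N$ tends to a positive constant, and its top right singular vector $w$ satisfies
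$$
\langle w,s\rangle^2\to\frac{\omega^2-c}{\omega^2+\omega}. \tag{6}
$$
Both limits hold in probability. We use this only for Corollary 3.1.1.

## B Proofs

### B.1 Proof of Lemma 2.1

Write $\rho=\rho_{\ell-1}$, $S=I+\tau B_\ell$ and $\tilde\rho=S\rho S^\top+\alpha\tau I$.

**1. The Lower Bound.** We have $\rho_0=I/d\succeq\nu I$. If $\rho\succeq\nu I$, then
$$
\operatorname{tr}\tilde\rho\le(1+\tau b)^2+\tau\le1+4\tau b,\qquad
\tilde\rho\succeq\big((1-2\tau b)\nu+\alpha\tau\big)I=(1+4\tau b)\nu I .
$$
Hence $\tilde\rho\succeq\nu I$ and $\rho_\ell\succeq\nu I$.

**2. The State Derivative.** A perturbation $E'$ of $\tilde\rho$ changes $\rho_\ell$ to first order by $(E'-\operatorname{tr}(E')\rho_\ell)/\operatorname{tr}\tilde\rho$. By the two invariances in Section A, this change has seminorm $|E'|_{\tilde\rho}$ at $\rho_\ell$.

A perturbation $E$ of $\rho$ gives $E'=SES^\top$, and
$$a_-S\rho S^\top\preceq E'\preceq a_+S\rho S^\top,\qquad a_-\le0\le a_+ .$$
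Since $S\rho S^\top\preceq2I$, we have $\tilde\rho\succeq(1+\alpha\tau/2)S\rho S^\top$. Therefore
$$
|E'|_{\tilde\rho}\le\frac{a_+-a_-}{1+\alpha\tau/2}\le e^{-\alpha\tau/4}|E|_\rho .
$$

**3. The Weight Derivative.** A perturbation $B'$ of $B_\ell$ gives $E'=\tau(B'\rho S^\top+S\rho B'^\top)$. Since $S\rho S^\top\preceq\tilde\rho$, we have $\|\rho^{1/2}S^\top\tilde\rho^{-1/2}\|_2\le1$. Hence
$$
|E'|_{\tilde\rho}\le4\tau\big\|\tilde\rho^{-1/2}B'\rho^{1/2}\cdot\rho^{1/2}S^\top\tilde\rho^{-1/2}\big\|_2\le4\tau\nu^{-1/2}\|B'\|_2. \qquad\blacksquare
$$

### B.2 Proof of Lemma 2.2

By (4), we have
$$|v^\top Ev|\le|E|_\rho\,v^\top\rho v,\qquad |\operatorname{tr}(AE)|\le|E|_\rho,\qquad |\operatorname{tr}(\rho^{-1}E)|\le d\,|E|_\rho .$$
The first claim follows because both $1$ and $1/(2\alpha)+d/4$ are at most $1/\alpha$.

For the supervised loss, put $q=v^\top\rho v$. Since $Bv=\lambda_1v$, equation (2) gives
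$$
D\varphi(\rho)f=-\frac{v^\top fv}{q}=-2\big(\lambda_1-\operatorname{tr}(B\rho)\big)+\alpha d-\frac\alpha q ,
$$
which proves the second claim in this case.

For the unsupervised loss, $B=A$. Put
$$c=\operatorname{tr}(A\rho)+\frac{\alpha d}2,\qquad G=A+\frac\alpha2\rho^{-1}-cI .$$
Then $f=G\rho+\rho G$, and $\nabla\varphi$ equals $-G/(2\alpha)$ up to a multiple of $I$. As $f$ is traceless, $D\varphi(\rho)f=-\operatorname{tr}(G\rho G)/\alpha$.

Let $v$ be a unit top eigenvector of $A$ and put $y=v^\top\rho^{-1}v$. By Cauchy–Schwarz and the inequality $(x+x')^2\ge4xx'$,
$$
\operatorname{tr}(G\rho G)\ge v^\top G\rho Gv\ge\frac{(v^\top Gv)^2}{y}=\frac{(\lambda_1-c+\alpha y/2)^2}{y}\ge2\alpha(\lambda_1-c).
$$
Thus $D\varphi(\rho)f\le-2(\lambda_1-c)$, which is the second claim. $\blacksquare$

### B.3 Proof of Proposition 1

Let $\mathbf Z\in\mathcal K$, $\tau\le1/(4b)$ and $R=\tau L$. Then $\|B_\ell\|_2\le b$, so Lemma 2.1 applies to every instance. In this proof, $C$ and the constants in $O(\cdot)$ are polynomial and independent of $\tau$, $L$, $\mathbf Z$ and the distribution.

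**1. Expansion of a Layer.** For $\operatorname{tr}\rho=1$, equation (1) gives
$$
F(\rho,B)-\rho=\frac{\tau f(\rho,B)+\tau^2\big(B\rho B^\top-\operatorname{tr}(B\rho B^\top)\rho\big)}{1+\tau(2\operatorname{tr}(B\rho)+\alpha d)+\tau^2\operatorname{tr}(B\rho B^\top)} .
$$
For $\rho\succeq0$ and $\|B\|_2\le b$, the denominator lies in $[1/2,2]$. Hence
$$
F=\rho+\tau f+\tau^2\Xi, \tag{7}
$$
where $f$, $\Xi$ and their first two derivatives in $(\rho,B)$ are bounded by $C$.

**2. The Backward Pass.** Let $p_\ell$ be the derivative of $\varphi(\rho_L)$ with respect to $\rho_\ell$, viewed as a linear functional on traceless symmetric matrices. Thus
$$p_L=D\varphi(\rho_L),\qquad p_{\ell-1}=p_\ell\circ D_\rho F(\rho_{\ell-1},B_\ell).$$
Lemmas 2.1 and 2.2 and inequality (5) give
$$
|p_\ell(E)|\le\alpha^{-1}e^{-\alpha\tau(L-\ell)/4}|E|_{\rho_\ell}\le Ce^{-\alpha\tau(L-\ell)/4}\|E\|_2. \tag{8}
$$
Let $g_\ell=\tau^{-1}\nabla_{Z_\ell}\varphi(\rho_L)$, so that $\langle g_\ell,Z'\rangle=\tau^{-1}p_\ell(D_BF\,Z'[A])$. By Lemma 2.1, (8) and (3),
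$$
\|g_\ell\|_F\le\frac{4\sqrt d}{\alpha\sqrt\nu}\le\frac{10\,d^{3/4}\sqrt\kappa}{\alpha^{3/2}}=\frac{\gamma\kappa}4. \tag{9}
$$
This uniform bound permits differentiation under the expectation, so
$$\nabla_{Z_\ell}J=\tau(\mathbb Eg_\ell+\gamma Z_\ell).$$

**3. The Hamiltonian.** For $0\le\ell\le L$ and any $Z\in\mathbb R^{d^2\times d^2}$, define
$$
h_\ell(Z)=\mathbb E\,p_\ell\big(f(\rho_\ell,Z[A])\big),\qquad \mathcal H_\ell=\min_Z\Big\{h_\ell(Z)+\frac\gamma2\|Z\|_F^2\Big\}.
$$
Here $\rho_\ell$ and $p_\ell$ are those of the fixed network $\mathbf Z$. So $h_\ell$ is affine, and the minimizer is $\hat Z_\ell=-\nabla h_\ell/\gamma$.

By (7), $\tau^{-1}D_BF=D_Bf+O(\tau)$ and $\rho_\ell-\rho_{\ell-1}=O(\tau)$. With (8), this gives $\|\nabla h_\ell-\mathbb Eg_\ell\|_F\le C\tau$ for $\ell\ge1$. Since $Z_\ell-\hat Z_\ell=(\gamma Z_\ell+\nabla h_\ell)/\gamma$, we obtain
$$
\tau\|\hat Z_\ell-Z_\ell\|_F\le C\big(\|\nabla_{Z_\ell}J\|_F+\tau^2\big). \tag{10}
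$$

**4. Conservation along the Depth.** Fix any $Z$, and write $B=Z[A]$ and $\rho=\rho_{\ell-1}$. The recursion for $p_\ell$ gives
$$
h_\ell(Z)-h_{\ell-1}(Z)=\mathbb E\,p_\ell\big(f(\rho_\ell,B)-D_\rho F(\rho,B_\ell)f(\rho,B)\big).
$$
By (7) and Taylor's formula, the argument of $p_\ell$ equals
$$
\tau\big[D_\rho f(\rho,B)f(\rho,B_\ell)-D_\rho f(\rho,B_\ell)f(\rho,B)\big]+O\big(\tau^2(1+\|B\|_2)\big).
$$
The bracket is affine in $B$ and vanishes at $B=B_\ell$, so its norm is at most $C\|B-B_\ell\|_2$. Also $\|B\|_2\le b+\|B-B_\ell\|_2$. Therefore
$$
|h_\ell(Z)-h_{\ell-1}(Z)|\le C\big(\tau\|Z-Z_\ell\|_F+\tau^2\big).
$$
Use $\hat Z_\ell$ as a candidate in the minimum defining $\mathcal H_{\ell-1}$, and apply (10). This gives $\mathcal H_{\ell-1}\le\mathcal H_\ell+C(\|\nabla_{Z_\ell}J\|_F+\tau^2)$. Summing over $\ell$,
$$
\mathcal H_0\le\mathcal H_L+C\sum_\ell\|\nabla_{Z_\ell}J\|_F+CR\tau. \tag{11}
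$$

**5. The Two Ends.** By (8), both $|h_0(0)|$ and $\|\nabla h_0\|_F$ are at most $Ce^{-\alpha R/4}$. Hence
$$\mathcal H_0=h_0(0)-\frac{\|\nabla h_0\|_F^2}{2\gamma}\ge-Ce^{-\alpha R/4}.$$

Let $Z^*$ represent the map $A'\mapsto\mathcal T((A'+A'^\top)/2)$. It sends each of the $d^2$ elementary matrices to a matrix of operator norm at most one, so $\|Z^*\|_F^2\le d^3$. Lemma 2.2 and (3) give
$$
\mathcal H_L\le h_L(Z^*)+\frac{\gamma d^3}2\le-2\mathcal E+\alpha d+\frac{\gamma d^3}2=-2\mathcal E+\frac\epsilon2 .
$$
Substituting both bounds into (11),
$$
2\mathcal E\le\frac\epsilon2+C\big(e^{-\alpha R/4}+R\tau\big)+C\sum_\ell\|\nabla_{Z_\ell}J\|_F .
$$
Choose $R=\lceil4\alpha^{-1}\log(4C/\epsilon)\rceil$. Then choose $L=\lceil\max\{4bR,\,4CR^2/\epsilon\}\rceil$ and $\tau=R/L$. The middle term is at most $\epsilon/2$, which proves the proposition. $\blacksquare$

### B.4 Proof of Theorem 2.1

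Take $\alpha,\gamma,\kappa$ from (3) and $\tau,L$ from Proposition 1. We will choose $n$ next and $M$ last. From here on, polynomial constants may depend on $\tau$ and $L$, but not on $n$ or $M$.

**1. Smoothness.** Differentiate (1) at a point of $\mathcal K$ in a direction $\mathbf Z'$ of unit Euclidean norm. With $B'_\ell=Z'_\ell[A]$,
$$
\dot\rho_\ell=D_\rho F\,\dot\rho_{\ell-1}+D_BF\,B'_\ell,\qquad
\ddot\rho_\ell=D_\rho F\,\ddot\rho_{\ell-1}+D^2F\big[(\dot\rho_{\ell-1},B'_\ell),(\dot\rho_{\ell-1},B'_\ell)\big].
$$
All terms are traceless, because $\operatorname{tr}F\equiv1$. By Lemma 2.1 and (5), any product of consecutive maps $D_\rho F$ has norm at most $2/\nu$ on traceless symmetric matrices.

Unrolling the recursions and using (7) gives $\|\dot\rho_\ell\|_2\le CL$ and then $\|\ddot\rho_\ell\|_2\le CL^3$. The first two derivatives of $\varphi$ are polynomially bounded on $\{\rho\succeq\nu I\}$. So the gradient and Hessian of $J$ are polynomially bounded on the convex set $\mathcal K$.

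**2. The Initialization.** For a given layer, let $\mathsf V,\mathsf W\in\mathbb R^{d^2\times M}$ have columns $\mathrm{vec}(V_m)$ and $\mathrm{vec}(W_m)/\sqrt M$. Then $Z=\mathsf V\mathsf W^\top$. Put $\zeta=\eta/\kappa$. Let $\mathcal G$ be the event that initially, in all layers and heads,
$$
\|Q_m\|_F,\ \|K_m\|_F\le M^{1/8},\qquad\|\mathsf W\mathsf W^\top-I\|_2\le\zeta .
$$
The entries of $W_m$ are centered and uncorrelated with variance one, and the heads are independent. So
$$\mathbb E\|\mathsf W\mathsf W^\top-I\|_F^2\le\frac{\mathbb E\|W_1\|_F^4}{M}\le\frac{9d^6}{M}.$$
Also $\mathbb E\|Q_m\|_F^{16}\le c_1d^{16}$ for an absolute constant $c_1$, and likewise for $K_m$. Markov's inequality and a union bound give
$$
\mathbb P(\mathcal G^c)\le\frac LM\big(9d^6\kappa^2n+2c_1d^{16}\big).
$$
Given $n$, let $M$ be the least integer with $M\ge(20\kappa n)^8$ for which this bound is at most $\epsilon/8$.

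**3. The Iterates Stay in $\mathcal K$.** We claim that on $\mathcal G$, after $t\le n$ steps, every layer satisfies
$$
\|\mathsf V\|_F\le\frac\kappa2,\qquad \|Q_m\|_F,\|K_m\|_F\le M^{1/8}+\frac tn,\qquad\|\mathsf W\mathsf W^\top-I\|_2\le\zeta\Big(1+\frac tn\Big). \tag{12}
$$
This holds for $t=0$. Suppose it holds for some $t<n$, and mark values after the next step by $+$. Then $\|\mathsf W\|_2\le2$, so $\mathbf Z\in\mathcal K$ and (9) applies to the sampled gradient $g$ of the layer. The value update is
$$\mathsf V^+=(1-\eta\gamma)\mathsf V-\eta g\mathsf W,$$
and therefore $\|\mathsf V^+\|_F\le(1-\eta\gamma)\kappa/2+\eta\gamma\kappa/2=\kappa/2$.

The gradient of $\varphi(\rho_L)/\tau$ with respect to $W_m$ has norm at most $\kappa\|V_m\|_F/\sqrt M$. Hence $Q_m$ and $K_m$ each move by at most
$$2\kappa M^{-3/8}\|V_m\|_F\le\kappa^2M^{-3/8}\le1/n .$$
It follows that $W_m$ moves by at most $8\kappa M^{-1/4}\|V_m\|_F$, and so
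$$\|\mathsf W^+-\mathsf W\|_F\le4\kappa^2M^{-3/4}.$$
Thus $\mathsf W\mathsf W^\top$ moves by at most $20\kappa^2M^{-3/4}\le\zeta/n$. This proves (12) for $t+1$.

The same estimates give
$$
Z^+=Z-\eta(g+\gamma Z)+e,\qquad e=-\eta g(\mathsf W\mathsf W^\top-I)+\mathsf V^+(\mathsf W^+-\mathsf W)^\top, \tag{13}
$$
where $\|e\|_F\le\eta\kappa\zeta/2+2\kappa^3M^{-3/4}\le\eta^2$.

**4. Convergence.** Condition on an initialization in $\mathcal G$. Given the past, $g_\ell+\gamma Z_\ell$ has mean $\nabla_{Z_\ell}J/\tau$. By (13), each $Z_\ell$ moves by at most $3\eta\kappa$ per step. Taylor's formula, Step 1 and $\tau\le1$ yield a polynomial $C_2$ with
$$
\mathbb EJ(\mathbf Z^{t+1})\le\mathbb EJ(\mathbf Z^t)-\eta\,\mathbb E\|\nabla J(\mathbf Z^t)\|^2+C_2\eta^2 ,
$$
where $\|\nabla J\|^2=\sum_\ell\|\nabla_{Z_\ell}J\|_F^2$.

We have $J\ge0$. Initially $\mathbf Z=0$ and $\rho_L=I/d$, so $J(\mathbf Z^0)\le1/\alpha+d\log d$. Summing over the steps, the returned iterate satisfies
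$$\mathbb E\|\nabla J\|^2\le\frac{J(\mathbf Z^0)+C_2}{\sqrt n}.$$
By Proposition 1 and Cauchy–Schwarz,
$$
\mathbb E[\mathcal E\mid\mathcal G]\le\frac\epsilon2+C_1\sqrt{L\big(J(\mathbf Z^0)+C_2\big)}\;n^{-1/4}.
$$
A polynomial $n$ makes this at most $3\epsilon/4$, and $M$ is then polynomial too. Since $0\le\mathcal E\le2$ for all weights, $\mathcal G^c$ contributes at most $\epsilon/4$. The theorem follows from $\mathbb E[\hat v\hat v^\top]=\rho_L$. $\blacksquare$

### B.5 Proof of Corollary 2.1.1

This is the standard deflation argument; compare [23]. Given the first $j-1$ trained networks, the inputs $\Pi_jX$ are i.i.d. and have norm at most one. Apply Theorem 2.1 with accuracy $\epsilon/k$.

Since $A\succeq0$ and $\|\Pi_ju_j\|_2\le1$, we have $\hat v_j^\top A\hat v_j\ge u_j^\top\Pi_jA\Pi_ju_j$. By the Courant–Fischer theorem, $\lambda_1(\Pi_jA\Pi_j)\ge\lambda_j(A)$. Hence $\mathbb E[\lambda_j(A)-\hat v_j^\top A\hat v_j]\le\epsilon/k$. Summing over $j$ gives the first claim.

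For the second, let $v_1,\dots,v_d$ be orthonormal eigenvectors of $A$ and put $q_i=\|\hat U^\top v_i\|_2^2$. Then $q_i\in[0,1]$ and $\sum_iq_i=k$. The quantity in the first claim equals
$$
\sum_{i\le k}\lambda_i(1-q_i)-\sum_{i>k}\lambda_iq_i\ \ge\ \Delta\sum_{i\le k}(1-q_i)=\frac\Delta2\|\hat U\hat U^\top-UU^\top\|_F^2. \qquad\blacksquare
$$

### B.6 Proof of Theorem 3.1

Let $s_1\ge s_2\ge\cdots$ be the singular values of $Y$, and let $v,w$ be its top left and right singular vectors. Set
$$
\Gamma=4\sqrt{N(d+B_\mu^2)/\epsilon},\qquad\delta=\frac{\epsilon}{404\,N^{5/2}\Gamma^2}.
$$

**1. A Volume Bound.** Condition on $\mu_0,\mu_1,z$. Then $Y$ is Gaussian with identity covariance on the space $\{Y:Y\mathbf 1=0\}\cong\mathbb R^{d\times(N-1)}$. Its mean has Frobenius norm at most $B_\mu\sqrt N\le\Gamma$. Markov's inequality gives $\mathbb P(\|Y\|_F>\Gamma)\le\epsilon/16$.

Moving a point of the ball $\{\|Y\|_F\le\Gamma\}$ by at most $1/\Gamma$ changes the density by a factor of at most $e^3$. Suppose a subset of the ball has $r$ disjoint images under injective maps that do not decrease volume and that move points by at most $1/\Gamma$. Its probability is then at most $e^3/r$. The events in Steps 2 and 3 are intersected with this ball.

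**2. The Gap.** The singular values are almost surely distinct. In the coordinates of the singular value decomposition, Lebesgue measure is Haar measure on the singular vectors times a density proportional to
$$\prod_{i<j}(s_i^2-s_j^2)\prod_is_i^{|d-N+1|}.$$
This density is nondecreasing in $s_1$. Raising $s_1$ by $0,\delta,2\delta,\dots$, up to $1/\Gamma$, maps $\{s_1-s_2<\delta\}$ to disjoint sets. So this event has probability at most $e^3\delta\Gamma$.

**3. The Entries of $w$.** Fix $i$. Choose an orthonormal basis $a_1,\dots,a_{N-1}$ of $\mathbf 1^\perp$, with $a_1$ along the projection of the $i$-th coordinate vector. If $|w_i|<\delta$, then $|\langle w,a_1\rangle|<2\delta$, and some $j\ge2$ has $|\langle w,a_j\rangle|\ge N^{-1/2}$. The projection of $w$ onto $\mathrm{span}(a_1,a_j)$ then makes an angle less than $\beta=2\delta\sqrt N$ with the line through $a_j$.

For fixed $j$, multiply $Y$ on the right by rotations of this plane through the angles $0,2\beta,4\beta,\dots$, up to $\Gamma^{-2}$. These maps preserve volume, move $Y$ by at most $1/\Gamma$, and send the last event to disjoint sets. Its probability is therefore at most $2e^3\beta\Gamma^2$. A union bound over $i$ and $j$ shows that $\min_i|w_i|<\delta$ has probability at most $4e^3\delta N^{5/2}\Gamma^2$.

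The events of Steps 2 and 3 have total probability at most $\epsilon/4$.

**4. Agreement of the Labels.** Apply Theorem 2.1 with accuracy $\epsilon\delta^4/(8\Gamma^2)$. By Markov's inequality, with probability at least $1-\epsilon/2$,
$$\lambda_1(A)-\hat v^\top A\hat v\le\frac{\delta^4}{4\Gamma^2}.$$
Outside the exceptional events, the top eigengap of $A$ is $(s_1^2-s_2^2)/\|Y\|_F^2\ge\delta^2/\Gamma^2$. Hence $\sin^2\angle(\hat v,v)\le\delta^2/4$, and $\|\hat v-v\|_2<\delta$ for a suitable sign of the pair $(v,w)$.

It follows that $\|Y^\top\hat v/s_1-w\|_2<\delta\le\min_i|w_i|$. So $Y^\top\hat v$ and $Y^\top v=s_1w$ have the same signs. The total failure probability is at most $\epsilon/16+\epsilon/4+\epsilon/2\le\epsilon$. $\blacksquare$

### B.7 Proof of Corollary 3.1.1

By Theorem 3.1 it suffices to treat $z^{sp}$, which is given by the signs of $w$. All limits below are in probability.

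Let $s$ be the normalized projection of $z$ onto $\mathbf 1^\perp$. On $\mathbf 1^\perp$, the matrix $Y/\sqrt{N-1}$ is a spiked matrix with right spike $s$ and squared strength tending to $\omega$. Replacing this strength by its limit changes $w$ by $o(1)$, because the top singular value is separated. By (6), with a suitable sign of $w$,
$$\langle w,s\rangle\to a=\sqrt{\frac{\omega^2-c}{\omega^2+\omega}} .$$

Given $z$, the law of $Y$ is invariant under right rotations that fix $\mathbf 1$ and $s$. So the component of $w$ orthogonal to $s$ has a uniform direction in $\{\mathbf 1,s\}^\perp$. We may therefore couple $w$ with a standard Gaussian vector $\xi$, independent of $z$, so that
$$
\Big\|w-\frac{a(2z-\mathbf 1)+\sqrt{1-a^2}\,\xi}{\sqrt N}\Big\|_2\to0 .
$$
Thus the empirical distribution of $\sqrt N(2z_i-1)w_i$ tends to $N(a,1-a^2)$. The fraction of wrong signs tends to $\Phi(-a/\sqrt{1-a^2})$, and $a^2/(1-a^2)=(\omega^2-c)/(\omega+c)$. The loss is bounded, so its expectation has the same limit. $\blacksquare$
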